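# Generalized weak rigidity on independent sensing graphs: A counting theorem in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which sets of distances and subtended angles make a generic formation locally rigid in $\mathbb R^d$, provided that the sensing graph is independent in the sense of distance rigidity. This hypothesis covers simplices of every dimension and triangulated spheres in $\mathbb R^3$. The first result is that the constraints are independent if and only if any $j\ge1$ of them involve at least $j$ sensing edges, and at least $j+1$ when all of them are angles. The second result gives two redundancy conditions, each of which ensures that the constraints determine all sensed distances globally, up to scale if only angles are used. Under the same hypotheses, the count also decides whether the gradient law locally stabilizes the desired shape.

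## I. Introduction

Rigidity theories decide whether a set of constraints fixes the shape of a formation, and they differ in the constraints they allow. The classical theory uses distances [1]. Weak rigidity adds subtended angles [2] or uses inner products of relative positions [3]. Angle rigidity uses angles alone [4], [5]. The generalized weak rigidity theory of Kwon and Ahn [6] allows any mixture of distances and angles, and tests rigidity by the rank of a matrix.

Kwon and Ahn also attach a *sensing graph* to the constraints. It contains each constrained edge and all three sides of the triangle of each constrained angle, since their controller measures these edges. A rigid formation needs a distance rigid sensing graph, so the most economical sensing graphs are the minimally rigid ones. This paper asks which distances and angles on such a graph make the formation rigid. For a triangle, the school congruence criteria give the answer. For $d+1$ points in $\mathbb R^d$, the question is which edge lengths and face angles determine a simplex.

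The closest geometric work is that of Borisov, Dickinson and Hastings [7]. They show that a convex polyhedron is locally determined by as many suitable measurements as it has edges, and they select the measurements by a rank computation. In the plane, comparing the number of angles with the number of vertices is known to be insufficient; see [8]. Dewar et al. [8] characterize planar angle systems with two classes of edge directions, and Huang et al. [9] characterize global angle rigidity in the plane when all angles between adjacent edges are measured. In space, there are sequential constructions [10] and comparisons with bearing rigidity [11]. We know of no earlier combinatorial criterion for arbitrary sets of face angles of a simplex.

The contributions are as follows. All of them assume a generic configuration and an independent sensing graph. First, we characterize independence of the constraints, and hence local rigidity, by a count on the *edges* of the sensing graph. The count can be checked in polynomial time. It does not depend on $d$, or on which vertex of a triangle carries an angle. Second, we give two sufficient conditions for global uniqueness of the sensed distances. Third, we apply the count to the gradient law of [6].

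Section II fixes the notation, and Section III proves the counting theorem. Sections IV and V treat global uniqueness and formation control. Section VI gives examples, and Section VII concludes.

## II. Preliminary

Let $d\ge2$ and $n\ge d+1$. A framework $(\mathcal G,\mathcal A,p)$ consists of a graph $\mathcal G=(\mathcal V,\mathcal E)$ on $n$ vertices, a set $\mathcal A$ of unsigned angles $\theta^k_{ij}$, and a configuration $p\in\mathbb R^{dn}$. The angle $\theta^k_{ij}$ has *legs* $ki$, $kj$ and *base* $ij$.

The elements of $\mathcal E\cup\mathcal A$ are the *constraints*. A distance constraint *involves* its own edge, and an angle involves its legs and its base. The sensing graph $\mathcal G_s=(\mathcal V,\mathcal E_s)$ consists of all involved edges. Write $\ell_e$ for the length of an edge $e$. For an angle $h$ with base $a$ and legs $b,c$, twice its cosine is

$$f_h=\frac{\ell_b^2+\ell_c^2-\ell_a^2}{\ell_b\ell_c}.\tag{1}$$

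The weak rigidity function $F_W(p)$ lists the constrained squared lengths and cosines, and $R_W(p)$ is its Jacobian. A configuration $q$ is *equivalent* to $p$ if $F_W(q)=F_W(p)$.

Put $\varepsilon=1$ if $\mathcal E=\emptyset$, and $\varepsilon=0$ otherwise. Two configurations have the *same shape* if they are congruent when $\varepsilon=0$, or similar when $\varepsilon=1$. The framework is *generalized weakly rigid* (GWR) if every equivalent configuration near $p$ has the same shape as $p$. It is *generalized infinitesimally weakly rigid* (GIWR) if

$$\operatorname{rank}R_W(p)=dn-\binom{d+1}{2}-\varepsilon .$$

A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. After the rows of $R_W$ are multiplied by suitable powers of leg lengths, its entries are polynomials over $\mathbb Q$. Hence $R_W$ has its maximal rank at and near every generic $p$. At such $p$, GWR and GIWR are equivalent by the constant rank theorem [1], [6].

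A graph is *independent* in $\mathbb R^d$ if its distance rigidity matrix has independent rows at generic $p$. It is *minimally rigid* if it also has $dn-\binom{d+1}2$ edges, the largest number possible. Examples are $K_{d+1}$ in $\mathbb R^d$ and triangulated spheres in $\mathbb R^3$ [12].

Lengths and cosines are algebraic functions of $p$, so the Jacobian criterion [13, Theorem 16.14] gives the following.

**Lemma 1.** *Let $p$ be generic. A set of rows of $R_W(p)$ is linearly independent if and only if the corresponding numbers $\ell_e$ and $f_h$ are algebraically independent over $\mathbb Q$. If $\mathcal G_s$ is independent, then the lengths $\ell_e$, $e\in\mathcal E_s$, are algebraically independent over $\mathbb Q$.*

## III. A counting theorem for generalized weak rigidity

### A. Sparse sets of constraints

**Definition 1 (Sparsity).** A set $\mathcal F$ of constraints is *sparse* if every nonempty $\mathcal F'\subseteq\mathcal F$ involves at least $|\mathcal F'|$ edges, and at least $|\mathcal F'|+1$ edges when $\mathcal F'$ consists of angles.

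We will show that sparse sets are independent. The induction requires a stronger statement, in which some ratios of lengths are treated as constants.

Let $E$ be a finite set of edges, and let $\ell_e$, $e\in E$, be independent indeterminates. All fields below lie in a fixed algebraic closure $\Omega$ of $\mathbb Q(\ell)$.

Let $\Pi$ be a partition of $E$ into $N$ *classes*, and write $[e]$ for the class of $e$. Let $K_\Pi$ be the algebraic closure of the field generated by the ratios $\ell_e/\ell_{e'}$ with $[e]=[e']$. Choose one length $t_i$ from each class $i$. Then $t_1,\dots,t_N$ are algebraically independent over $K_\Pi$, and $\ell_e/t_{[e]}\in K_\Pi$ for every $e$.

An angle *meets* the classes of its three edges. For a set $F$ of angles, $\Pi(F)$ denotes the set of classes they meet.

**Proposition 1.** *Let $A$ be a set of angles with all edges in $E$. Suppose that*

$$|\Pi(F)|\ge|F|+1\quad\text{for every nonempty }F\subseteq A.\tag{2}$$

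*Then the functions $f_h$, $h\in A$, are algebraically independent over $K_\Pi$.*

The proof occupies the next three subsections. A minimal counterexample has a one-parameter motion that preserves all its angles. We describe how this motion degenerates and select one degeneration by averaging. That degeneration forces two different angles to have the same legs, which is impossible.

### B. A minimal counterexample

Suppose that Proposition 1 fails. Choose a counterexample with $w+N$ least, where $w=|A|$. Every class is met by an angle, since other classes could be deleted. Put $K_0=K_\Pi$, and let $K$ be the algebraic closure of $K_0(f_h:h\in A)$. In Subsections B–D, independence and transcendence degree are over $K_0$ unless stated otherwise.

**Lemma 2.**

1. *Every proper subset of $A$ is independent, and $w\ge2$.*
2. *Every nonempty proper subset $F$ satisfies $|\Pi(F)|\ge|F|+2$. Each angle meets three classes, and each class is met by at least two angles.*
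3. *We have $w=N-1$ and $\operatorname{trdeg}K=N-2$.*
4. *No ratio $t_i/t_j$ with $i\ne j$ lies in $K$.*

*Proof.* 1) The first claim follows from minimality. By (1), an angle meeting at least two classes gives a nonconstant Laurent polynomial in the $t_i$. Hence $w\ge2$.

2) Suppose that a nonempty proper subset $F$ has $|\Pi(F)|=|F|+1$. Merge the classes of $\Pi(F)$ to obtain a partition $\Pi'$. The functions $f_h$, $h\in F$, are independent and lie in $K_{\Pi'}$. Let $F'\subseteq A\setminus F$ be nonempty. If $F'$ meets the merged class, then

$$|\Pi'(F')|=|\Pi(F\cup F')|-|F|\ge|F'|+1 .$$

Otherwise its count is unchanged. By minimality, $A\setminus F$ is independent over $K_{\Pi'}$. Thus $A$ is independent, a contradiction.

Taking $|F|=1$ shows that each angle meets three classes. If a class $i$ were met only by $h$, then $f_h$ would be the only function depending on $t_i$. Since $A\setminus\{h\}$ is independent, so would be $A$.

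3) If $N\ge w+2$, then merging any two classes preserves (2) and gives a smaller counterexample. So $w=N-1$, and $\operatorname{trdeg}K=w-1$ by part 1.

4) Merge $i$ and $j$, and delete one angle $h$. Condition (2) still holds by part 2. By minimality, $A\setminus\{h\}$ is independent over $K_0(t_i/t_j)$. So $t_i/t_j$ is transcendental over $K_0(f_g:g\ne h)$, whose algebraic closure is $K$. ∎

The field $K(t_2/t_1,\dots,t_N/t_1)$ has transcendence degree one over $K$. It is therefore the function field of a smooth projective curve $Z$ over $K$. On $Z$, every $f_h$ is a nonzero constant and every $t_i/t_j$ with $i\ne j$ is nonconstant.

We use two standard facts. A nonzero function on $Z$ has equally many zeros and poles, counted with multiplicity. If it has none, it lies in $K$.

### C. Degenerations of the motion

Fix a point $z\in Z$ with local parameter $\tau$, and expand

$$\ell_e/t_1=\bar\ell_e\,\tau^{v(e)}+\text{higher terms},\qquad \bar\ell_e\in K\setminus\{0\}.$$

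The *order* $v(e)$ depends only on $[e]$. Write $\bar t_i$ for the leading coefficient of $t_i/t_1$. An element of $K$ equals its own leading coefficient. In particular, $\bar\ell_e/\bar\ell_{e'}=\ell_e/\ell_{e'}$ when $[e]=[e']$.

Consider an angle $h$ with base $a$ and legs $b,c$. If $v(b)=v(c)$, then (1) gives $v(a)\ge v(b)$ and

$$f_h=\frac{\bar\ell_b^2+\bar\ell_c^2-\bar\ell_a^2}{\bar\ell_b\bar\ell_c}\ \text{ if }v(a)=v(b),\qquad f_h=\frac{\bar\ell_b^2+\bar\ell_c^2}{\bar\ell_b\bar\ell_c}\ \text{ if }v(a)>v(b).\tag{3}$$

If the legs have different orders, we call $h$ *thin* at $z$. We then name its legs $b=b_h$ and $c=c_h$ so that $v(b)>v(c)$. The identity

$$\ell_c^2-\ell_a^2=f_h\ell_b\ell_c-\ell_b^2\tag{4}$$

gives $v(a)=v(c)$ and $\bar\ell_a=\pm\bar\ell_c$.

Let $\Gamma$ be the multigraph on the $N$ classes in which each thin angle joins $[a]$ to $[c]$. Within a component of $\Gamma$, the orders are equal and the ratios $\bar t_i/\bar t_j$ lie in $K_0$.

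**Lemma 3.** *Let $C$ be a cycle of $\Gamma$, possibly of length two. At each class on $C$, the two angles of $C$ use the same edge of that class. The coefficients $\bar\ell_{c_h}$, $h\in C$, agree up to sign, and*

$$\sum_h\pm f_h\bar\ell_{b_h}=0,\tag{5}$$

*where the sum is over those $h\in C$ for which $v(b_h)$ is least.*

*Proof.* Let $e_i,e_i'$ be the edges used at class $i$ by the incoming and outgoing angles. Multiplying the relations $\bar\ell_a^2=\bar\ell_c^2$ around $C$ gives $\prod_i(\ell_{e_i}/\ell_{e_i'})^2=1$. The classes are distinct and the lengths are indeterminates, so $e_i=e_i'$ for all $i$.

The $\bar\ell_{c_h}$ therefore agree up to sign. Moreover, the left sides of (4) telescope around $C$ when given suitable signs. The lowest term of the corresponding sum of right sides yields (5). ∎

**Lemma 4.** *Every point $z\in Z$ is of one of two types.*

* *Type I: every leg of every angle has the least order that occurs at $z$.*
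* *Type II: exactly two orders occur. Let $S$ be the set of classes of smaller order, and $T$ the set of the other classes. Every angle is either thin or meets only classes of $T$, and $\Gamma$ is connected on $S$.*

*Proof.* Suppose that $\lambda$ orders occur and that $\Gamma$ has $\gamma$ components. Let $L$ be generated over $K_0$ by the ratios $\bar t_i/\bar t_j$ of classes of equal order. Then $\operatorname{trdeg}L\le\gamma-\lambda$. By (3), $L$ contains $f_h$ whenever $h$ is not thin.

Choose a spanning tree in each component of $\Gamma$, maximizing the total weight $\sum v(b_h)$. The resulting forest $\Phi$ has $N-\gamma$ angles. Each other thin angle has least weight on its fundamental cycle. By (5), its value lies in $L(f_g:g\in\Phi)$. Therefore

$$N-2=\operatorname{trdeg}K\le(\gamma-\lambda)+(N-\gamma),$$

so $\lambda\le2$. If $\lambda=1$, the point is of type I.

Let $\lambda=2$, define $S$ and $T$ as in the statement, and let $\Gamma$ have $\gamma_S$ components in $S$. Let $A_S$ be the set of angles with both legs in classes of $S$. By (3), their values generate a field of transcendence degree at most $\gamma_S-1$.

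The values of the other angles lie in the field generated by the $\bar t_i/\bar t_j$ with $i,j\in T$ and the $f_g$ with $g\in\Phi$. Its transcendence degree is at most

$$|T|-1+|S|-\gamma_S=N-1-\gamma_S.\tag{6}$$

If $A_S$ and $A\setminus A_S$ were both nonempty, both would be independent. This would give $w\le N-2$, contrary to Lemma 2.

If $A_S=A$, the point is of type I. If $A_S=\emptyset$, then (6) forces $\gamma_S=1$. An angle that is not thin then has both legs in $T$, and hence also its base. So the point is of type II. ∎

There are finitely many points of type II. At such a point $z$, let $B_z$ be the set of thin angles, and let $\nu_z>0$ be the difference of the two orders. Put $\chi_z(e)=1$ if $[e]\in S_z$, and $\chi_z(e)=0$ otherwise. By Lemma 4, every angle $h$ with base $a$ and legs $b,c$ satisfies

$$\chi_z(a)=\chi_z(b)+\chi_z(c)=\begin{cases}1,&h\in B_z,\\0,&h\notin B_z.\end{cases}\tag{7}$$

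**Lemma 5.**

1. *No class contains both a leg and a base. We may therefore speak of leg classes and base classes.*
2. *Suppose that the bases of $h$ and $g$ lie in the same class. Let $\mu_{hg}$ be the product of the leg lengths of $h$ divided by that of $g$. Then $\mu_{hg}\in K$.*
3. *At some point $z$ of type II, the set $U_z$ of leg classes in $S_z$ satisfies*

$$|B_z|\le|S_z|+|U_z|-1.\tag{8}$$

*Proof.* 1) Let $h$ have base $a$ and a leg $b$. The nonconstant function $\ell_a/\ell_b$ has a zero, where $v(a)>v(b)$. At a point of type II, the order of a base never exceeds that of its legs. So the zero is of type I. There $[a]$ does not have least order, and hence contains no leg.

2) The function $\mu_{hg}$ has order zero at points of type I. By (7), it also has order zero at points of type II.

3) The ratio of any two leg lengths has zeros and poles only at points of type II. Counting them shows that $D=\sum_z\nu_z\chi_z(e)$ is the same for every leg $e$, where the sum is over those points. The ratio of the two legs of an angle is nonconstant, so $D>0$.

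By (7), the corresponding sum for a base is $2D$, and each angle is thin with total weight $2D$. Since leg classes are counted twice in $|S_z|+|U_z|$,

$$\sum_z\nu_z\bigl(|S_z|+|U_z|-|B_z|\bigr)=2D(N-w)=2D>0 .$$

Some term is positive, which is (8). ∎

### D. Exclusion of the counterexample

Fix a point $z$ satisfying (8), and drop the subscript $z$. The angles in $H=A\setminus B$ meet only classes of $T$. From $w=N-1$ and (8), we have $|H|\ge|T|-|U|$.

Let $K_1\subseteq K$ be the algebraic closure of the field generated over $K_0$ by the $f_h$ with $h\in H$, and by the $\mu_{hg}$ with $h,g\in B$ whose bases lie in the same class.

**Lemma 6.** *The field $K_1$ contains $\bar t_i/\bar t_j$ for all $i,j\in T$. For a fixed $i_0\in U$, the ratios $t_i/t_{i_0}$, $i\in U\setminus\{i_0\}$, are algebraically independent over $K_1$.*

*Proof.* The $f_h$, $h\in H$, are independent functions of the variables $t_j$, $j\in T$. On $S$, the graph $\Gamma$ is connected and bipartite, with $U$ as one side. So the $\mu_{hg}$, together with the $t_j$, $j\in T$, generate all ratios $t_i/t_{i_0}$ with $i\in U$. Consequently,

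$$\operatorname{trdeg}K_1\ge|H|+|U|-1\ge|T|-1 .$$

On the other hand, each generator of $K_1$ equals its leading coefficient:

$$f_h=f_h(\bar\ell)\quad(h\in H),\qquad \mu_{hg}=\frac{\bar\ell_{c_h}}{\bar\ell_{c_g}}\cdot\frac{\bar\ell_{b_h}}{\bar\ell_{b_g}},\quad\text{where }\ \frac{\bar\ell_{c_h}}{\bar\ell_{c_g}}\in K_0 .\tag{9}$$

These elements lie in $K_0(\bar t_i/\bar t_j:i,j\in T)$, which has transcendence degree at most $|T|-1$. Hence $K_1$ is the algebraic closure of this field, and $\operatorname{trdeg}K_1=|T|-1$.

Now consider the functions $f_h$, $h\in H$, and $\ell_{b_h}/\ell_{b_g}$, for the pairs $h,g$ in (9). They depend only on the $t_j$, $j\in T$. Their values at $\bar t$ generate a field of transcendence degree $|T|-1$. Any relation among the functions would also hold among these values, so the functions have transcendence degree at least $|T|-1$.

The field $K_1(t_i/t_{i_0}:i\in U)$ contains all these functions. Since $U$ and $T$ are disjoint, its transcendence degree is at least $(|T|-1)+(|U|-1)$. This proves the second claim. ∎

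*Proof of Proposition 1.* Each class in $S$ is met by at least two angles, and these are thin. Thus $\Gamma$ has a cycle $C$. It passes alternately through $r\ge1$ leg classes and $r$ base classes. All $b_h$, $h\in C$, have the same order. By (5) and Lemma 6,

$$\sum_{h\in C}\alpha_hf_h=0,\qquad \alpha_h=\pm\bar\ell_{b_h}/\bar\ell_{b_{h_0}}\in K_1\setminus\{0\},\tag{10}$$

for a fixed $h_0\in C$.

*Step 1: splitting the relation.* Extend the $K_0$-derivations $\delta_i=t_i\,\partial/\partial t_i$ to $\Omega$. For $i\in S$, the derivation $\delta_i$ multiplies each generator of $K_1$ by $0$, $1$ or $-1$. It therefore maps $K_1$ into itself. The sums $\sum_{i\in S\setminus U}\delta_i$ and $\sum_{i\in U}\delta_i$ both vanish on $K_1$.

For $h\in C$, write

$$f_h=\frac{\ell_c}{\ell_b}+\frac{\ell_b}{\ell_c}-\frac{\ell_a^2}{\ell_b\ell_c}.$$

The first sum of derivations multiplies these three terms by $0,0,2$. The second multiplies them by $1,-1,-1$. Hence (10) holds for each of the three terms separately. With $\eta_h=\alpha_h\ell_{c_h}/\ell_{b_h}$, we obtain

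$$\sum_{h\in C}\eta_h=0,\qquad\sum_{h\in C}\frac{\alpha_h^2}{\eta_h}=0.\tag{11}$$

*Step 2: the linear span of the $\eta_h$.* Let $h,g$ be the two angles of $C$ at a base class. Lemma 3 and (9) give $\alpha_h/\alpha_g=\pm\mu_{hg}$, so

$$\eta_h/\eta_g=\pm\,\ell_{c_h}^2/\ell_{c_g}^2.\tag{12}$$

For each leg class $i$ on $C$, put $u^i_h=\delta_i\eta_h/\eta_h\in K_1$. Differentiating (11) gives $\sum_hu^i_h\eta_h=0$.

Consider the linear map that sends $u\in K_1^C$ to its $r$ differences $u_h-u_g$ at the base classes. By (12), the images of the $u^i$ form twice the oriented incidence matrix of a cycle of length $r$. This matrix has rank $r-1$. The all-ones vector is also a relation among the $\eta_h$, and its image is zero. So the $2r$ elements $\eta_h$ satisfy at least $r$ independent linear relations over $K_1$. Their span has dimension at most $r$.

By (12) and Lemma 6, the ratios of the $\eta_h$ have transcendence degree at least $r-1$ over $K_1$. The span therefore has dimension exactly $r$. If $x_1,\dots,x_r$ is a basis, then $x_2/x_1,\dots,x_r/x_1$ are algebraically independent over $K_1$.

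*Step 3: cancellation.* Write $\eta_h=\Lambda_h(x)$, where $\Lambda_h$ is a nonzero linear form over $K_1$. The second equation in (11) is homogeneous, so $\sum_h\alpha_h^2/\Lambda_h=0$ is an identity of rational functions.

Reciprocals of pairwise nonproportional linear forms are linearly independent, since they have different poles. Let $J\subseteq C$ be a maximal set of angles whose forms are proportional. Then

$$\sum_{h\in J}\alpha_h\,\ell_{b_h}/\ell_{c_h}=0.\tag{13}$$

In particular, $|J|\ge2$.

Take distinct $h,g\in J$. The functions $\ell_{c_h}/\ell_{b_h}$ and $\ell_{c_g}/\ell_{b_g}$ differ by a factor in $K$, so they have the same poles on $Z$. By (7), the poles of the first are the points $z'$ of type II with $\chi_{z'}(c_h)=1$, and likewise for the second. Thus $\ell_{c_h}/\ell_{c_g}$ has no zeros or poles. Lemma 2 gives $[c_h]=[c_g]$.

Since $C$ visits this class once, $J=\{h,g\}$. Lemma 3 gives $c_h=c_g$. Now $\ell_{b_h}/\ell_{b_g}$ lies in $K$, so it equals its leading coefficient $\pm\alpha_h/\alpha_g$. Equation (13) then gives $\ell_{b_h}^2=\pm\ell_{b_g}^2$, and hence $b_h=b_g$.

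An angle is determined by its legs, so $h=g$. This contradiction completes the proof. ∎

### E. Characterization of GIWR

**Theorem 1.** *Let $p$ be generic and let $\mathcal G_s$ be independent in $\mathbb R^d$. A set $\mathcal F$ of constraints gives linearly independent rows of $R_W(p)$ if and only if it is sparse.*

*Proof.* By Lemma 1, we may work with algebraic independence and treat the lengths as indeterminates. Constraints involving $j$ edges are functions of $j$ lengths. If they are all angles, they are functions of $j-1$ ratios. So independent sets are sparse.

Conversely, let $\mathcal F$ be sparse. Let $\Pi$ have $\mathcal F\cap\mathcal E$ as one class, if it is nonempty, and all other sensing edges as singleton classes. Given a nonempty set $F$ of angles in $\mathcal F$, apply sparsity to $F$ together with the distance constraints of $\mathcal F$ on edges involved by $F$. This gives (2).

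By Proposition 1, the angles of $\mathcal F$ are independent over the ratios of the constrained lengths. A single length is transcendental over the field of all ratios, which contains the $f_h$. Hence $\mathcal F$ is independent. ∎

**Theorem 2.** *Let $p$ be generic and let $\mathcal G_s$ be independent in $\mathbb R^d$. The following are equivalent.*

1. *The framework is GIWR, or equivalently GWR.*
2. *The graph $\mathcal G_s$ is minimally rigid, and some sparse set has $|\mathcal E_s|-\varepsilon$ constraints.*
3. *The graph $\mathcal G_s$ is minimally rigid, and for every partition of $\mathcal E_s$ into $r$ classes with $\mathcal E$ inside one class, at least $r-1$ angles meet more than one class.*

*Proof.* By Theorem 1, $\operatorname{rank}R_W(p)$ is the largest size of a sparse set. Therefore

$$\operatorname{rank}R_W(p)\le|\mathcal E_s|-\varepsilon\le dn-\binom{d+1}2-\varepsilon .$$

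Conditions 1 and 2 both say that equality holds throughout.

Let $\Pi$ be the finest partition with $\mathcal E$ inside one class, and let it have $N$ classes. The independent set $\mathcal E$ extends to a largest independent set of constraints. By the proof of Theorem 1, a sparse set of size $|\mathcal E_s|-\varepsilon$ thus exists exactly when some $N-1$ angles satisfy (2).

Frank, Király and Kriesell [14] proved the following. A hypergraph on $N$ nodes has $N-1$ hyperedges, any $j\ge1$ of which cover at least $j+1$ nodes, if and only if every partition of the nodes into $r$ parts is crossed by at least $r-1$ hyperedges. Taking the classes of $\Pi$ as nodes and the angles as hyperedges shows that conditions 2 and 3 are equivalent. ∎

**Remark 1.** By Hall's theorem, (2) holds exactly when, after any one class is removed, the angles can be matched to distinct classes that they meet. So if $\mathcal G_s$ is known to be independent, the generic rank can be found in polynomial time by adding angles greedily. The rank depends only on $\mathcal E$ and on the number of constrained angles in each triangle.

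**Remark 2 (Comparison with earlier work).** Condition (2) defines the hypergraphic matroid of Lorea [15]. That matroid is represented by rows with independently generic coefficients summing to zero. The rows coming from (1) are not of this kind, because all their coefficients are functions of the same lengths. Example 4 shows that the count fails for the inner products of [3]. The use of valuations to study a motion goes back at least to the proof of the bellows conjecture in [16]. Grasegger, Legerský and Schicho [17] used valuations of a motion curve to extract combinatorial information about flexible planar frameworks.

## IV. Global uniqueness under redundancy

Local rigidity does not give uniqueness, as two sides and a non-included angle of a triangle show. This section removes the ambiguity by redundancy. The argument follows the ideas of Connelly [18] and Tanigawa [19] for distance constraints.

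A *measurement* is a function of the lengths of the form $f_h$, $\ell_e$ or $\ell_e/\ell_{e'}$. A *circuit* is a minimal set of measurements that is algebraically dependent over $\mathbb Q$. No length occurs in exactly one member of a circuit.

**Lemma 7.** *Let $\ell,\ell'$ be positive length vectors, with $\ell$ algebraically independent over $\mathbb Q$. Suppose that each member of a circuit has the same value at $\ell$ and $\ell'$. Let the circuit contain $f_h$, where $h$ has base $a$ and legs $b,c$, and let $\ell_b$ occur in exactly one other member. Then $\ell'_a/\ell'_c=\ell_a/\ell_c$.*

*Proof.* Let $P(X,Y,\dots)$ be the irreducible relation of the circuit, where $X$ stands for $f_h$ and $Y$ for the other member containing $\ell_b$. The polynomial $\partial P/\partial X$ is nonzero and is not a relation. So it does not vanish at the values given by $\ell$.

Fix the remaining arguments of $P$ at their common values. The common value of $(X,Y)$ is a smooth point of the resulting complex plane curve. It therefore lies on a single irreducible component $W$. Replacing the length of $b$ by a variable $s$, in either $\ell$ or $\ell'$, gives a rational parametrization of $W$.

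For $\ell$, we have

$$X(s)=\frac1{\ell_c}\Bigl(s+\frac{\ell_c^2-\ell_a^2}{s}\Bigr).$$

This function has degree two, with involution $s\mapsto(\ell_c^2-\ell_a^2)/s$. The function $Y(s)$ is a multiple of $s^{\pm1}$, a nonconstant affine function of $s^2$, or a multiple of $s+\kappa/s$. In the last case it comes from another angle with leg $b$, so $\kappa\ne\ell_c^2-\ell_a^2$. In no case is $Y$ invariant under the involution. Hence this parametrization is birational, and $X$ has degree two on $W$.

For $\ell'$, the function $X(s)$ has degree at most two, so the second parametrization is also birational. The two functions $X(s)$ therefore have the same critical values. These satisfy $X^2=4(1-\ell_a^2/\ell_c^2)$ for $\ell$, and the analogous equation for $\ell'$. ∎

**Theorem 3.** *Let $p$ be generic, let $\mathcal G_s$ be independent in $\mathbb R^d$, and let the framework be GIWR. Suppose that one of the following holds.*

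* *(a) Every leg $b$ is involved in at least two constraints, and the constraints not involving $b$ contain a sparse set of size $|\mathcal E_s|-\varepsilon-1$.*
* *(b) We have $\mathcal E=\emptyset$, each edge lies in at most two triangles carrying constrained angles, and the framework stays GIWR when any one angle is deleted.*

*Then every configuration equivalent to $p$ has the same lengths on $\mathcal E_s$, up to a common factor if $\mathcal E=\emptyset$.*

*Proof.* Let $\ell'$ be the lengths of an equivalent configuration. They are positive, since the constrained angles lie in $(0,\pi)$. We show that $\ell'_e/\ell_e$ is constant on the triangle of each angle $h$. It suffices to apply Lemma 7 at each leg $b$ of $h$.

Under (a), add $h$ to the given sparse set. The result is independent and has the largest possible size. Adding a second constraint involving $b$ creates a circuit. This circuit contains both constraints involving $b$, so Lemma 7 applies.

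Under (b), a triangle with at least two constrained angles is determined up to similarity. So assume that $h$ is the only constrained angle in its triangle. Since $f_h$ is algebraic over the other constraints, $b$ lies in a second constrained triangle $\{b,e,e'\}$.

If that triangle carries several angles, replace them by $\ell_b/\ell_e$ and $\ell_e/\ell_{e'}$. These ratios agree at $\ell$ and $\ell'$, and the replaced measurements are rational functions of them. Thus $f_h$ still lies in a circuit, and $\ell_b$ occurs in only one other measurement. Lemma 7 applies again.

Finally, partition $\mathcal E_s$ by the value of $\ell'_e/\ell_e$. This value is $1$ on $\mathcal E$, and no angle meets two classes. By Theorem 2, there is only one class. ∎

For a simplex, the conclusion means that every equivalent configuration has the same shape, which is global GWR in the terminology of [6]. For a generic convex simplicial polyhedron in $\mathbb R^3$, face angles satisfying (b) determine all edge lengths up to scale. By Cauchy's rigidity theorem, they then determine it up to similarity among convex polyhedra of the same combinatorial type.

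## V. Application to formation control: local convergence

Let $p^*$ be a desired configuration, and put $\tilde F(p)=F_W(p)-F_W(p^*)$. The control law of [6] is

$$\dot p=-R_W(p)^\top\tilde F(p).\tag{14}$$

Its local convergence under GIWR is due to Kwon and Ahn for $d=2,3$. Theorem 2 replaces their rank hypothesis by a combinatorial one. We include the standard convergence argument to cover all $d$.

**Corollary 1.** *Let $p^*$ be generic and let $\mathcal G_s$ be independent in $\mathbb R^d$. If condition 3 of Theorem 2 holds, every solution of (14) starting near $p^*$ converges exponentially to a configuration of the desired shape. Otherwise, every neighborhood of $p^*$ contains equilibria of a different shape.*

*Proof.* If the condition fails, the framework is not GWR. The nearby equivalent configurations of other shapes are equilibria.

Suppose that it holds. Since $R_W$ has constant rank near $p^*$, the map $F_W$ sends a small neighborhood of $p^*$ onto a submanifold. Its tangent space at $F_W(p)$ is the range of $R_W(p)$. The chord $\tilde F(p)$ makes a small angle with this space, so $\|R_W^\top\tilde F\|\ge c\|\tilde F\|$ near $p^*$ for some $c>0$.

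Thus $\|\tilde F\|$ and $\|\dot p\|$ decay exponentially. A solution starting close enough to $p^*$ stays in the neighborhood and converges to a zero of $\tilde F$. By GWR, the limit has the desired shape. ∎

## VI. Examples

All configurations in this section are generic.

**Example 1 (Tetrahedron).** Two faces of a tetrahedron cover five edges, and three faces cover six. So five face angles give a GIWR framework in $\mathbb R^3$ exactly when no three lie in one face. Any six face angles with no three in one face satisfy Theorem 3(b), and determine the tetrahedron globally up to similarity.

**Example 2 (Four-dimensional simplex).** The incidence graph of the ten triangles and ten edges of $K_5$ is connected and 3-regular. Hence any $j$ triangles, $1\le j\le9$, cover at least $j+1$ edges. Therefore any nine angles from nine different triangles give a GIWR framework in $\mathbb R^4$.

**Example 3 (A dependent sensing graph).** Take the nine angles $\theta^1_{ij}$, $\theta^2_{ij}$ and $\theta^i_{12}$, with $i,j\in\{3,4,5\}$ distinct. By Example 2, they are sparse and give a GIWR framework in $\mathbb R^4$.

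In $\mathbb R^2$, the sensing graph $K_5$ is rigid but dependent. The nine angles are functions of the differences of six leg directions, so $\operatorname{rank}R_W\le5$ and the framework is not GIWR.

Now replace the three angles $\theta^i_{12}$ by $\theta^2_{13}$, $\theta^1_{24}$ and $\theta^1_{25}$, which lie in the same triangles. All rays from agents 1 and 2 are then locally fixed relative to the edge $12$, so the planar framework is GIWR. Thus no criterion in terms of triangles alone can cover all dependent sensing graphs.

**Example 4 (Inner products).** Consider an octahedron in $\mathbb R^3$ with equator $1,2,3,4$ and poles $5,6$. The eight face angles at the poles form a sparse set, so their cosines are independent. The corresponding inner products $g^k_{ij}=(p_i-p_k)^\top(p_j-p_k)$ are dependent, because

$$g^k_{12}-g^k_{23}+g^k_{34}-g^k_{41}=(p_1-p_3)^\top(p_2-p_4)$$

for both $k=5$ and $k=6$.

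## VII. Conclusion

For generic frameworks with an independent sensing graph, every dependence among distances and subtended angles is explained by a count of edges. This characterizes local rigidity in every dimension within that class, which includes simplices and triangulated spheres in $\mathbb R^3$. It also decides local convergence of the gradient law to the desired shape. The two global conditions are only shown to be sufficient. We leave open whether, on every independent sensing graph, a generic framework that stays GIWR after the deletion of any one constraint has uniquely determined sensed distances, up to scale when only angles are used.
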